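# EXCEPTIONAL URNS: A THRESHOLD FOR SIMULTANEOUS NONCONVERGENCE TO UNSTABLE POINTS

Claude

*Autonomous unpublished manuscript*

An urn holds balls of $d+1$ colors. The color of each new ball is found by comparing a uniform random variable with a function $f$ of the current proportions. For each fixed $f$ of class $C^2$, convergence to a linearly unstable interior fixed point $p$ is known to have probability $0$. This paper runs all such urns, from all initial compositions, on one sequence of uniform variables, and asks whether a single null set serves for all of them. Suppose $Df(p)$ has no eigenvalue with real part in $[1/2,1]$, and let $\Lambda$ be the sum of its eigenvalues with real part greater than $1$. The answer is yes in the range $\Lambda\ge d(d+2)/2$. Below this threshold there are almost surely exceptional urns that do converge, and their pairs $(p,Df(p))$ have local Hausdorff dimension $d(d+2)-2\Lambda$ in a parabolic metric. For two colors the critical slope is $3/2$. If instead some eigenvalue has real part strictly between $1/2$ and $1$, exceptional urns exist however strong the instability is.

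## 1. Introduction

Consider an urn with balls of colors $1,\dots,d+1$, to which one ball is added at a time. When it holds $n$ balls, let $X_n^i$ be the number whose color is at most $i$, for $1\le i\le d$. The vector $v_n=X_n/n$ lies in the closure of
$$\Delta=\{x\in\mathbf R^d:0<x^1<\dots<x^d<1\}.$$
An *urn function* is a map $f:\bar\Delta\to\bar\Delta$, with $f^i(v_n)$ giving the probability that the next ball has color at most $i$. The usual way to realize the process is to take independent variables $U_1,U_2,\dots$, uniform on $(0,1)$, and set
$$X_{n+1}^i=X_n^i+\mathbf 1\{U_n\le f^i(v_n)\}.\tag{1}$$
The word *urn* will mean an urn function together with an initial composition $(n_0,X_{n_0})$. Equation (1) constructs all urns on one probability space.

The proportions $v_n$ form a stochastic approximation to the flow of $F(v)=f(v)-v$. A fixed point $p\in\Delta$ of $f$ is linearly unstable for this flow when $Df(p)$ has an eigenvalue with real part greater than $1$. Pemantle (1990) proved that then $\mathbf P(v_n\to p)=0$, provided $f$ is $C^2$.

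That paper cautions that uncountably many such null events may add up to an event that is not null. Its concern is with uncountably many critical points of one field, but (1) raises the same issue for uncountably many fields. Once the $U_n$ have been drawn, is there any smooth urn at all that converges to an unstable point? In the language of simulation, can someone who knows the random numbers tune the model so that it balances on a saddle?

With additive noise the answer is trivially yes. The recursion $v_{n+1}=(1+1/n)v_n\pm1/n$ has, for almost every sequence of signs, a starting point from which it tends to $0$. An urn, however, has only countably many starting points, and a small change in $f$ usually changes none of the early draws. For urns the answer turns out to depend on the eigenvalues.

REMARK. Here is a heuristic count. Suppose $v_n-p$ has order $n^{-1/2}$. Moving $p$ by $1/n$, or $Df(p)$ by $n^{-1/2}$, then alters about one of the first $n$ draws. So about $n^{d+d^2/2}$ urns can be told apart at time $n$. To converge, an urn must at that time be within a few balls of a separatrix determined by the later $U_j$. This has probability about $n^{-\Lambda}$, which suggests a transition at $\Lambda=d+d^2/2$.

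Section 2 states the theorem and compares it with known results. Section 3 contains estimates that hold for all urns at once. Sections 4 and 5 contain the first and second moment arguments.

## 2. Statement of Theorem 1 and examples

A *pair* is $\theta=(p,A)$, where $p\in\Delta$ and $A$ is a real $d\times d$ matrix. It is *unstable* if $A$ has an eigenvalue with real part greater than $1$. Let $\Lambda(\theta)$ be the sum of these eigenvalues, with multiplicity.

Call an unstable pair *exceptional* if some urn with
$$f\in C^2,\qquad f(p)=p,\qquad Df(p)=A$$
satisfies $v_n\to p$. Both $f$ and the initial composition may depend on the whole sequence $(U_n)$. Let $\mathscr E$ be the random set of exceptional pairs.

Let $\mathscr G$ be the open set of unstable pairs for which no eigenvalue of $A$ has real part in $[1/2,1]$. Put
$$H=\frac{d(d+2)}2,\qquad \operatorname{dist}(\theta,\theta')=|p-p'|^{1/2}+|A-A'|.\tag{2}$$
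Balls of pairs and Hausdorff dimension refer to this metric, in which the space of pairs has dimension $2H$.

**THEOREM 1.** *Almost surely, all of the following hold.*

(i) *No $\theta\in\mathscr G$ with $\Lambda(\theta)\ge H$ is exceptional.*

(ii) *For every nonempty open $\Theta\subseteq\mathscr G$ with $\inf_\Theta\Lambda<H$,*
$$\dim(\mathscr E\cap\Theta)=2\big(H-\inf_\Theta\Lambda\big).$$
*This remains true if only urn functions that are affine near $p$ are allowed.*

(iii) *Every unstable pair for which $A$ has an eigenvalue with real part in $(1/2,1)$ is exceptional.*

The unstable pairs not covered have an eigenvalue with real part exactly $1/2$ or $1$, and they form a nowhere dense set. Thus the closure of $\mathscr E$ among unstable pairs is not random: it is the complement of $\{\theta\in\mathscr G:\Lambda(\theta)>H\}$.

Exceptional urns also occur when the initial composition is prescribed.

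**COROLLARY.** *Let $\Theta$ be as in* (ii) *and let $\delta>0$. For $\theta\in\Theta$ let $f(\theta,\cdot):\bar\Delta\to\Delta$ be an urn function, continuous in $\theta$, with $f(\theta,x)=p+A(x-p)$ for $|x-p|\le\delta$. Start all these urns from one fixed composition. With positive probability, at least one converges to its unstable point $p$.*

*Examples.* With two colors, every unstable pair is in $\mathscr G$ and $\Lambda=f'(p)$. Almost surely, no $C^2$ urn converges to an interior fixed point of slope at least $3/2$. Exceptional pairs are dense among those with slope $\alpha\in(1,3/2)$, and have local dimension $3-2\alpha$. The majority-of-three urn, $f(x)=3x^2-2x^3$, has exactly the critical slope at $1/2$.

Next let there be $k$ colors, each chosen with probability proportional to the $\beta$th power of its count, where $\beta>1$. At the barycenter $A=\beta I$. A whole neighborhood of this pair is free of exceptions if and only if $\beta>(k+1)/2$.

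Finally, take three colors and a saddle at which $A$ has eigenvalues $\alpha>1>\sigma$. If $\sigma<1/2$, the threshold is $\alpha=4$. If $1/2<\sigma<1$, no value of $\alpha$ is large enough. The special role of $1/2$ is familiar from linear urns [Freedman (1965)].

Earlier nonconvergence theorems treat one field at a time. Hill, Lane and Sudderth (1980) dealt with two colors, and Arthur, Ermol'ev and Kaniovskii (1983) with a class of repelling points. Pemantle (1990) included saddles. Brandière and Duflo (1996), Benaïm (1999) and Raimond and Tarrès (2023) relax the hypotheses or allow larger unstable sets. Qiu, Ma, Milzarek and Zhang (2026) fix the noise, as is done here. For recursions with invertible update maps, they show that the trapped starting points form a Lebesgue null set. These results cover many processes other than urns, but they do not give a null set independent of $f$, and I know of no earlier result that does.

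The question is modeled on simultaneous uniqueness in percolation [Alexander (1995), Häggström and Peres (1999)] and on dynamical sensitivity [Benjamini, Häggström, Peres and Steif (2003)]. The energy method used in Section 5 is standard in the study of exceptional sets. The cone and shadowing arguments in Section 3 are adapted from hyperbolic dynamics, and Lemma 1 uses Lindeberg's replacement method.

## 3. Proof of Theorem 1: Pathwise part

The right side of (1) is discontinuous, so nearby urns cannot be compared by differentiating. This section uses monotonicity instead. It shows that the difference between two urns evolves almost linearly, down to a scale of a few balls.

Throughout, $K$ is a compact set of pairs. Positive constants $C,c$ may depend on $K$ and may change from line to line. All times are taken larger than a constant depending on $K$. Write $a\prec b$ for $a\le C(\log n)^Cb$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-s})$ for every $s$, uniformly in the parameters. Upper bounds on probabilities may be read as bounds on outer probability. Let $\mathscr F_j=\sigma(U_i:i<j)$.

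It is convenient to allow arbitrary thresholds $q\in\mathbf R^d$ in (1). Define
$$\chi_j(q)^i=\lfloor q^i-U_j\rfloor+1.\tag{3}$$
This equals $\mathbf 1\{U_j\le q^i\}$ when $q^i\in[0,1]$, and it is nondecreasing in $q^i$. The vector $\chi_j(q)-q$ is bounded, centered and $\mathbf Z^d$-periodic in $q$. The total variance of $\chi_j(q')-\chi_j(q)$ is at most $C|q'-q|$.

A *path with thresholds* $q_j$ is a sequence in $\mathbf Z^d$ with $X_{j+1}=X_j+\chi_j(q_j)$. Put $f_\theta(x)=p+A(x-p)$, and call the path a *$\theta$-path* if $q_j=f_\theta(X_j/j)$. Write $Y_j=X_j-jp$ and $\xi_j=\chi_j(q_j)-q_j$. A $\theta$-path satisfies
$$Y_{j+1}=(I+A/j)Y_j+\xi_j.\tag{4}$$
For $j\le k$ let $\Phi(k,j)=\prod_{i=j}^{k-1}(I+A/i)$ and $\Phi(j,k)=\Phi(k,j)^{-1}$. Then $\Phi(k,j)=(k/j)^A(I+O(1/j))$.

For real martingale differences bounded by $b$, with conditional variances summing to $V$, Freedman (1975) gives
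$$\mathbf P\Big(\sum\zeta_j\ge x,\ V\le v\Big)\le \exp\big(-x^2/[2(v+bx)]\big).$$
Apply this to each coordinate with $v=1,2,4,\dots$. For at most $n^C$ bounded vector martingale differences, it follows that w.o.p.
$$\Big|\sum\zeta_j\Big|\le(1+\sqrt V)\log^2n.\tag{5}$$

For $\theta\in\mathscr G$, let $\Pi$ be the spectral projection of $A$ for the eigenvalues with real part greater than $1$, and let $u$ be its rank. Let $\pi$ be a $u\times d$ matrix with orthonormal rows and the same kernel as $\Pi$. Then $|\pi x|$ is comparable to $|\Pi x|$, and $\pi A=B\pi$ for a matrix $B$ of trace $\Lambda$. If $K\subset\mathscr G$, there is $\kappa>0$ such that
$$|t^{-A}\Pi|\le Ct^{-1-2\kappa},\qquad |t^A(I-\Pi)|\le Ct^{1/2-2\kappa}\qquad(t\ge1).\tag{6}$$
Solve (4) forward in the stable directions and backward in the unstable ones. By (5) and (6), a $\theta$-path from a fixed starting point satisfies w.o.p.
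$$|(I-\Pi)Y_j|\prec\sqrt j,\qquad |\Pi Y_j|\prec\sqrt j+(j/n)|\Pi Y_n|\qquad(n_0\le j\le n).\tag{7}$$
The constants depend on the starting point only through a bound on $|Y_{n_0}|/\sqrt{n_0}$.

The first proposition is deterministic. For a sequence $b$ on $[n,2n)$, write $\|b\|=\max|b_j|+\sum|b_{j+1}-b_j|$.

**PROPOSITION 1.** *There are $\eta_0,C>0$, depending only on $d$ and a bound for $|A|$, with the following property. Let $1/n\le\eta\le\eta_0$. Let $\varphi_j^i:\mathbf R\to\mathbf R$ be nondecreasing functions such that*
$$\Big|\sum_{j\in J}(\varphi_j^i(t)-t)\Big|\le\eta^2n|t|+G\tag{8}$$
*for all $i$, all $t$ and all intervals $J\subseteq[n,2n)$. Suppose*
$$D_{j+1}^i=D_j^i+\varphi_j^i(t_j^i),\qquad t_j=AD_j/j+b_j+e_j,$$
*where $\|b\|\le V/n$ and $|e_j|\le r/n$. Then, for $n\le k\le2n$,*
$$\Big|D_k-(k/n)^AD_n-\sum_{j=n}^{k-1}(k/j)^Ab_j\Big|\le C\big(\eta|D_n|+\eta V+r+G/\eta\big).$$

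PROOF. Put $M=\max|D_j|+V+r$ and $g=\eta^2M+G$, so that $|t_j|\le CM/n$. On an interval $J$, replace $t_j^i$ by its largest and smallest values. Monotonicity and (8) give
$$\Big|\sum_{j\in J}(\varphi_j(t_j)-t_j)\Big|\le C\big(|J|\operatorname{osc}_Jt+g\big).\tag{9}$$
In particular, $\operatorname{osc}_JD\le C(M|J|/n+g)$.

Divide $[n,2n)$ into $O(1/\eta)$ intervals of length at most $\eta n$, on each of which $\operatorname{osc}b\le\eta V/n$. On each of them $\operatorname{osc}t\le C(\eta M+g+r)/n$. Summing (9) bounds every partial sum of $\varphi_j(t_j)-t_j$ by $C(\eta M+r+G/\eta)$.

Variation of constants and summation by parts give the same bound for the left side of the conclusion. Hence $M\le C(|D_n|+V+r+G/\eta)+C\eta M$. For small $\eta_0$ the last term can be absorbed, which finishes the proof. □

**PROPOSITION 2.** *W.o.p. the following holds for all $\theta\in K$ and all $r,V\in[0,n]$ at once. Let $X,X'$ be any paths on $[n,2n]$ with $|X_n|,|X_n'|\le dn$ and with thresholds*
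$$f_\theta(X_j/j)+e_j\qquad\text{and}\qquad f_\theta(X_j'/j)+b_j+e_j',$$
*where $|e_j|,|e_j'|\le r/n$ and $\|b\|\le V/n$. Put $D=X'-X$. Then, for $n\le k\le2n$,*
$$\Big|D_k-(k/n)^AD_n-\sum_{j=n}^{k-1}(k/j)^Ab_j\Big|\le C\big(r+(1+|D_n|+V)^{3/4}\log^4n\big),\tag{10}$$
$$|Y_k-(k/n)^AY_n|\le C\big(r+\sqrt n\log^2n\big).\tag{11}$$
*The sequences $b,e,e'$ need not be adapted.*

PROOF. Call $X^*$ a reference path if it is a $\theta^*$-path on $[n,2n]$, with $\theta^*$ in a fixed $1/n$-net of $K$ and $|X_n^*|\le dn$. There are polynomially many reference paths, and each is adapted. For one with thresholds $q_j^*$, put $\varphi_j(t)=\chi_j(q_j^*+t)-\chi_j(q_j^*)$.

By (5), w.o.p. the left side of (8) is at most $(1+\sqrt{n|t|})\log^2n$ for all reference paths, all $i,J$ and all $t\in n^{-1}\mathbf Z\cap[-1,1]$. Monotonicity and periodicity extend this to all real $t$, at the cost of a constant factor. So (8) holds for every $\eta\le\eta_0$, with $G=C\eta^{-2}\log^4n$.

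Given $\theta,X,X'$, take the reference path that starts at $X_n$ and has $\theta^*$ nearest to $\theta$. All the paths are $O(n)$, so replacing $\theta$ by $\theta^*$ adds only a constant to $r$ and to the errors. Apply Proposition 1 to $X-X^*$ with $\eta=\eta_0$, and to $X'-X^*$ with $\eta=\eta_0(1+|D_n|+V)^{-1/4}$. This proves (10).

For reference paths, (11) follows from (4) and (5). The bound on $X-X^*$ extends it to $X$. □

Now let $K\subset\mathscr G$. By (6), the seminorms
$$|x|_+=\sup_{k\ge0}2^{(1+2\kappa)k}|2^{-kA}\Pi x|,\qquad |x|_-=\sup_{k\ge0}2^{-(1/2-2\kappa)k}|2^{kA}(I-\Pi)x|$$
are comparable to $|\Pi x|$ and $|(I-\Pi)x|$. They satisfy $|2^Ax|_+\ge2^{1+2\kappa}|x|_+$ and $|2^Ax|_-\le2^{1/2-2\kappa}|x|_-$.

Suppose that $|x_{k+1}-2^Ax_k|\le\eta|x_k|+a_k$ for $k_0\le k<L$, with $\eta$ sufficiently small. Put $c_k=|x_k|_+-|x_k|_-$. Then
$$c_{k+1}\ge2^{1+\kappa}c_k-Ca_k,\qquad |x_{k+1}|_-\le2^{1/2-\kappa}|x_k|_-+\max(c_k,0)+Ca_k.\tag{12}$$
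Iterating the first inequality gives
$$c_k\le2^{-(1+\kappa)(L-k)}c_L+C\sum_{l=k}^{L-1}2^{-(1+\kappa)(l-k)}a_l.\tag{13}$$

**PROPOSITION 3.** *Almost surely the following hold.*

(a) *For every $\theta\in\mathscr G$, every path with $X_j/j\to p$ and $q_j=f_\theta(X_j/j)+o(|X_j/j-p|)$ satisfies*
$$|Y_j|=o(\sqrt j\log j),\qquad \sum_{i\le j}|Y_i/i|^2=O(\log j).$$

(b) *For each compact $K\subset\mathscr G$ and each starting point there is a finite random $C$ with the following property. If $\theta\in K$, $N$ is a power of $2$, and the $\theta$-path has $|\pi Y_N|\le\sqrt N\log N$, then $|Y_j|\le C\sqrt j\log j$ for $n_0\le j\le N$.*

PROOF. Let
$$g_k=2^{-k/2}\max_J\sup_{0\le t\le1}\Big|\sum_{j\in J}(\mathbf 1\{U_j\le t\}-t)\Big|,$$
where $J$ runs over intervals in $[2^k,2^{k+1})$. For a single $J$, the supremum exceeds $x|J|^{1/2}$ with probability at most $Ce^{-2x^2}$ [Dvoretzky, Kiefer and Wolfowitz (1956)]. Doob's inequality then gives $\sup_k\mathbf Ee^{cg_k^2}<\infty$. The $g_k$ are independent, so almost surely $g_k=O(\sqrt{\log k})$ and $\sum_{l\le k}g_l^2=O(k)$.

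Put $x_k=Y_{2^k}$, and let $M_k$ be the maximum of $|Y_j|$ on $[2^k,2^{k+1}]$. Fix a small $\eta$. For $k$ at least some $k_0$, Proposition 1 applies with
$$D=Y,\quad \varphi_j(t)=\chi_j(p+t)-p,\quad b=0,\quad r=\eta M_k,\quad G=2^{k/2}g_k.$$
It gives $M_k\le C(|x_k|+G/\eta)$ and $|x_{k+1}-2^Ax_k|\le C(\eta|x_k|+G/\eta)$. Hence (12) and (13) yield, for $k_0\le k<L$,
$$2^{-k/2}M_k\le C\Big(|x_{k_0}|+\sum_l2^{-\kappa|k-l|}g_l+2^{k/2-L}|\pi x_L|\Big).\tag{14}$$
In case (a) the last term vanishes as $L\to\infty$, and the bounds on $g_l$ give both conclusions. In case (b) take $2^L=N$. The last term is then $O(k)$, and $k_0$ and $|x_{k_0}|$ are bounded uniformly over $K$. □

PROOF OF THEOREM 1(iii). Along a slow direction, the position of the urn reveals the time. A function of position can therefore deliver a separate correction in each time interval $[2^k,2^{k+1}]$. These corrections must be very small if $f$ is to be $C^2$, so the first task is to find an accurate approximate path.

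Fix an outcome for which Proposition 2 holds at $n=2^k$ for all large $k$, for each $K$ in an exhausting sequence. Let $A$ have an eigenvalue with real part $a\in(1/2,1)$. Choose $s\ne0$ in a corresponding invariant line or plane, and a Euclidean norm $|\cdot|_*$ with $|t^As|_*=t^a$ for all $t>0$.

Let $T_k(x)$ be the position at time $2^{k+1}$ of the $\theta$-path that is at $x$ at time $2^k$. Call a sequence $x_k\in\mathbf Z^d$ a *$\beta$-chain* if
$$x_k=2^kp+2^{kA}s+o(2^{ak}),\qquad e_k:=x_{k+1}-T_k(x_k)=O(2^{\beta k}).$$
By (11), rounding $2^kp+2^{kA}s$ gives a $\beta$-chain for any $\beta\in(1/2,a)$.

Given a $\beta$-chain with $0<\beta<a$, choose $\beta'$ with $\beta<\beta'<\min(a,16\beta/15)$ that is not the real part of an eigenvalue. The equation $z_{k+1}=2^Az_k-e_k$ has a solution $z_k=O(2^{\beta'k})$. To obtain it, sum forward on the part of the spectrum to the left of $\beta'$ and backward on the rest. By (10), rounding $x_k+z_k$ gives a $(4\beta/5)$-chain. Thus $\beta$-chains exist for every $\beta>0$.

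Fix $\beta\in(0,2a-1)$ and a $(\beta/2)$-chain $x_k$. Let $\psi$ be smooth, with compact support in $(1,2)$ and integral $1$. Define
$$\tau(v)=|v-p|_*^{-1/(1-a)},\qquad W_k(t)=2^{-k}\psi(2^{-k}t)\,(2^{-k-1}t)^A,$$
$$f(v)=f_\theta(v)+\sum_{k\ge k_0}W_k(\tau(v))\,y_k,\qquad f(p)=p,$$
where the vectors $y_k$ will satisfy $|y_k|\le|2^A|\,2^{\beta k}$. The terms of the sum are supported on disjoint annuli with radii of order $2^{-(1-a)k}$. Their second derivatives are $O(2^{(\beta+1-2a)k})$, which tends to $0$. So $f$ is $C^2$ and $Df(p)=A$.

Start at $X_{2^{k_0}}=x_{k_0}$. Suppose inductively that $|X_{2^k}-x_k|\le2^{\beta k}$, and set $y_k=-2^A(X_{2^k}-x_k)$. Run the path to time $2^{k+1}$ using only the $k$th term of the sum. By (11), $Y_j=j^As+o(j^a)$ on this interval, so $\tau(v_j)=(1+o(1))j$. In particular, the other terms of the sum vanish at every $v_j$ in the interval.

The thresholds are therefore $f_\theta(v_j)+b_j+o(2^{(\beta-1)k})$, with $b_j=W_k(j)y_k$. Since $\sum_j(2^{k+1}/j)^Ab_j=(1+o(1))y_k$, inequality (10) gives
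$$X_{2^{k+1}}-T_k(x_k)=o(2^{\beta k}).$$
These estimates do not depend on $k_0$, so the induction continues if $k_0$ is large.

The resulting proportions tend to $p$ and stay in a small ball on which $f$ takes values in $\Delta$. Cutting $f$ off to the constant $p$ outside a slightly larger ball makes it an urn function. □

## 4. Proof of Theorem 1: First moment

Two lemmas are needed. The first estimates the chance that one path, or two, is still near the unstable point at time $n$. The second bounds the chance that a small ball of pairs contains an exception.

Let $\gamma(S,\cdot)$ be the centered Gaussian density with covariance $S$.

**LEMMA 1.** *Let $K\subset\mathscr G$, and start all $\theta$-paths, $\theta\in K$, from the same $(n_0,x_0)$. Put $h_n(\theta)=n^{\Lambda(\theta)}\gamma(nI,\pi Y_n)$.*

(a) $\mathbf P(|\pi Y_n|\le\sqrt n\log^2n)\prec n^{u/2-\Lambda}$.

(b) *If $n_0$ exceeds a constant depending on $K$, and $|x_0-n_0p|\le\sqrt{n_0}$, then $\mathbf Eh_n(\theta)\ge1$ for all $n\ge n_0$.*

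(c) *Suppose that $0$, $1$ and the $2d$ coordinates of $p$ and $p'$ are pairwise at least $\rho>0$ apart. There is a power of two $N\le C\rho^{-200}$ such that*
$$\mathbf E\,h_n(\theta)h_n(\theta')\le C\big(1+\mathbf E\,h_N(\theta)h_N(\theta')\big)\qquad(n\ge N).$$

*The constants in* (a) *and* (c) *may depend on $(n_0,x_0)$.*

PROOF. Let $y_j=\pi Y_j$ in (a) and (b), and let $y_j=(\pi Y_j,\pi'Y_j')$ in (c). In each case $y_{j+1}=(I+B/j)y_j+\zeta_j$, where the $\zeta_j$ are bounded martingale differences and $|t^{-B}|\le C/t$ for $t\ge1$.

Let $\Gamma$ be the covariance that $\zeta_j$ would have if the thresholds were exactly $p$, or $p$ and $p'$. A step function of $U_j$ whose steps have length at least $\rho$ has variance at least $\rho/4$ times the sum of its squared jumps. So $\Gamma\ge c\rho I$ in case (c). In the other cases the same holds with $\rho$ a constant.

Let $R=\log^4n$ in case (a) and $R=1$ otherwise. Define
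$$S_n=RnI,\qquad S_j=(I+B/j)^{-1}(S_{j+1}+\Gamma)(I+B/j)^{-T}.$$
Summing the recursion gives $c\rho jI\le S_j\le Cj(1+Rj/n)I$. Hence $j^{0.99}I\le S_j\le j^{1.01}I$ for $n_1\le j\le n$, where $n_1=\max(n_0,\lceil C\rho^{-100}\rceil)$. Put
$$m_j=J_j\,\mathbf E\gamma(S_j,y_j),\qquad J_j=n^{\operatorname{tr}B}\prod_{i=j}^{n-1}\det(I+B/i)^{-1},$$
so that $J_j$ is comparable to $j^{\operatorname{tr}B}$. The main estimate is
$$|m_{j+1}-m_j|\le Cj^{-1.4}(1+m_j)\qquad(n_1\le j<n).\tag{15}$$

To prove it, write $S=S_{j+1}$ and $w=(I+B/j)y_j$. Then $J_j\gamma(S_j,y_j)=J_{j+1}\gamma(S+\Gamma,w)$. So it suffices to compare the conditional mean of $\gamma(S,w+\zeta)$ for $\zeta=\zeta_j$ with that for an independent $N(0,\Gamma)$ vector $\zeta$.

If $|S^{-1/2}w|>j^{0.01}$, both means are smaller than every power of $1/j$. Otherwise $|y_j|\le Cj^{0.515}$ and $|S^{-1}w|\le j^{-0.485}$. By (7), off an event of negligible probability, the thresholds are then within $Cj^{-0.48}$ of $p$ (and $p'$). Therefore $\operatorname{Cov}(\zeta_j\mid\mathscr F_j)=\Gamma+O(j^{-0.48})$. Taylor expansion shows that, for either choice of $\zeta$, the mean of $\gamma(S,w+\zeta)/\gamma(S,w)$ is
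$$1-\tfrac12\operatorname{tr}(S^{-1}\Gamma)+\tfrac12(S^{-1}w)\cdot\Gamma S^{-1}w+O(j^{-1.4}).$$
This proves (15). Consequently $1+m_n$ and $1+m_{n_1}$ are comparable.

For (a), use $m_{n_1}\le C$ and $m_n\ge cn^\Lambda(Rn)^{-u/2}\,\mathbf P(|y_n|\le\sqrt{Rn})$.

For (b), note that $n_1=n_0$ and $m_{n_0}\ge cn_0^{\Lambda-u/2}$, which is large.

For (c), take $N\in[n_1^2,2n_1^2]$. The matrices $S_{n_1}$ obtained from the terminal times $N$ and $n\ge N$ differ by $O(n_1^2/N)=O(1)$. Their Gaussian densities are thus comparable where $|S_{n_1}^{-1/2}y|\le n_1^{0.01}$, and negligible elsewhere. So the two values of $1+m_{n_1}$ are comparable. □

**LEMMA 2.** *Let $K\subset\mathscr G$, let $\varepsilon>0$, and put $r_n=1/(\sqrt n\log n)$. Almost surely $\mathscr E\cap K$ is covered by countably many random sets $\mathscr E_i\subseteq K$, such that for all $\theta\in K$ and $n\ge2$,*
$$\mathbf P(\mathscr E_i\text{ meets the ball of radius }r_n\text{ about }\theta)\le C_in^{\varepsilon-\Lambda(\theta)}.$$

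PROOF. Fix an initial composition $(n_0,x_0)$, an integer $L\ge1$, and a homogeneous quadratic map $Q$ with rational coefficients. Consider the class of urns that start at $(n_0,x_0)$, have a pair $\theta'=(p',A')\in K$, and satisfy for all $j\ge n_0$
$$\begin{gathered}|v_j-p'|\le j^{-1/2}\log j,\qquad \sum_{i=n_0}^j|v_i-p'|^2\le L\log j,\\ |f(v_j)-f_{\theta'}(v_j)-Q(v_j-p')|\le(\varepsilon/L)|v_j-p'|^2.\end{gathered}\tag{16}$$
By Proposition 3(a) and Taylor's theorem, every exceptional urn with pair in $K$ belongs to such a class once it is restarted at a late time. (Choose $L$, then $Q$, then $n_0$.) Let $\mathscr E_i$ be the set of pairs arising from the $i$th class. We may take $n_0$ so large that all thresholds used below give each color probability at least $c$, where $c$ depends only on $K$.

Fix a class, a pair $\theta$ and a large $n$. Consider the urns of the class with $\operatorname{dist}(\theta,\theta')\le r_n$. The plan is to show that the future allows few values of $X_n$, and that the past is unlikely to produce any one of them.

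*The future.* Let $\mathscr S$ be the set of $x\in\mathbf Z^d$ with $|x-np|\le2\sqrt n\log n$ from which there starts, at time $n$, an infinite path with
$$|X_j|\le dj,\qquad |q_j-f_\theta(X_j/j)|\le n^{-1}\log^3n.$$
The set $\mathscr S$ is independent of $\mathscr F_n$. By (16), each urn under consideration has $X_n\in\mathscr S$.

Take two such paths, and let $z_k$ be their difference at time $2^kn$. W.o.p. Proposition 2 holds at all these times. For fixed small $\eta$ it gives
$$|z_{k+1}-2^Az_k|\le\eta|z_k|+C2^k\log^{16}n.$$
Since $z_k=O(2^kn)$, letting the terminal index tend to infinity in (13) gives $|z_0|_+\le|z_0|_-+C\log^{16}n$. Thus the number of points of $\mathscr S$ whose stable component lies in a given unit cube is $\prec1$. It follows that
$$\mathbf E|\mathscr S|\prec n^{(d-u)/2}.\tag{17}$$

*The past.* Call a sequence of successive compositions $(x_j)_{n_0\le j\le n}$, starting from the given one, *admissible* if
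$$|x_j/j-p|\le2j^{-1/2}\log j\ \text{ for all }j,\qquad \sum_j|x_j/j-p|^2\le3L\log n.$$
Each urn under consideration follows an admissible sequence. While it does so, its thresholds differ from $f_\theta(x_j/j)+Q(x_j/j-p)$ by at most
$$\delta_j=C/n+r_nj^{-1/2}\log j+(2\varepsilon/L)|x_j/j-p|^2,$$
and $\sum\delta_j\le C+6\varepsilon\log n$.

Let $\mathbf P_1$ be the law of the path with thresholds $f_\theta(v)+Q(v-p)$. If any of our urns follows a given admissible sequence, then each $U_j$ lies within $\delta_j$ of the interval that produces that step under $\mathbf P_1$. The probability of this is at most $Cn^{C\varepsilon}$ times the $\mathbf P_1$-probability of the sequence. The constant in the exponent depends only on $K$.

Put $\ell=\lfloor n/\log^2n\rfloor$. Let $\mathbf P_2$ be the law of the path with thresholds $f_\theta$ before time $n-\ell$ and $p$ afterward. Along admissible sequences, the thresholds of $\mathbf P_1$ and $\mathbf P_2$ differ by at most $\sigma_j$. Here $\sigma_j=Cj^{-1}\log^2j$ before time $n-\ell$, and $\sigma_j=Cn^{-1/2}\log n$ afterward. Since $\sum\sigma_j^2\le C$, summing one step at a time gives, for each $s>1$,
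$$\sum_{\text{admissible}}\mathbf P_1^{\,s}\,\mathbf P_2^{\,1-s}\le\prod_j(1+C_s\sigma_j^2)\le C_s'.$$

The last $\ell$ steps under $\mathbf P_2$ are i.i.d., and their sum takes no value with probability greater than $C\ell^{-d/2}$. By Lemma 1(a) at time $n-\ell$,
$$\mathbf P_2(\text{admissible},\ X_n=x)\prec n^{u/2-\Lambda-d/2}.$$
Apply Hölder's inequality with $s$ large. For every $x$, the probability that $U_{n_0},\dots,U_{n-1}$ lie in the enlarged intervals of some admissible sequence ending at $x$ is at most $Cn^{C\varepsilon-\Lambda-(d-u)/2}$. This event belongs to $\mathscr F_n$. Multiplying by (17) and renaming $\varepsilon$ proves the lemma. □

PROOF OF THEOREM 1(i) AND OF THE UPPER BOUND IN (ii). Suppose that $K\subset\mathscr G$ can be covered by $O(r^{-2h})$ balls of radius $r$, for all small $r$. Take $r=r_n$. By Lemma 2, the expected number of these balls that meet $\mathscr E_i$ is
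$$\prec n^{h+\varepsilon-\min_K\Lambda}.$$
If $\min_K\Lambda>h$, it follows that $\mathscr E\cap K$ is almost surely empty. Otherwise Fatou's lemma gives $\dim(\mathscr E\cap K)\le2(h-\min_K\Lambda)$.

The value $h=H$ is always allowed. This gives the upper bound in (ii), and it gives (i) where $\Lambda>H$.

Finally, $\Lambda$ is analytic on $\mathscr G$, and $\Lambda(p,A+tI)=\Lambda(p,A)+ut$ for small $t$. So the equation $\Lambda=H$ confines $A$ to a smooth hypersurface. Compact sets of such pairs allow $h=H-\frac12$, which settles the critical case. □

## 5. Proof of Theorem 1: Second moment

Exceptional pairs will be found in the support of a limit of the random measures $h_n(\theta)\,d\theta$. The work lies in bounding the correlation between two nearby pairs. Pairs at distance $m^{-1/2}$ make nearly the same draws until time $m$. After that, the draws on which they disagree provide fresh noise. The next lemma shows that this noise is enough to separate their fates.

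Call a pair *generic* if $A$ is invertible and each coordinate vector $\mathbf e_i$ is cyclic for $A$. Generic pairs form an open dense set. Let $K\subset\mathscr G$ be a small closed ball of generic pairs, on which $u$ is constant. Choose a starting point, and then shrink $K$, so that Lemma 1(b) holds throughout $K$.

We use the inequality of Esseen (1966),
$$\sup_a\mathbf P(|Z-a|\le1)\le C\int_{|t|\le1}|\mathbf Ee^{it\cdot Z}|\,dt.$$
If $Z$ is a sum of independent vectors of norm at most $1$, the integrand is at most $\exp(-c\,t\cdot\operatorname{Cov}(Z)t)$. Hence in that case
$$\sup_a\mathbf P(|Z-a|\le1)\le C\det(I+\operatorname{Cov}Z)^{-1/2}.\tag{18}$$

**LEMMA 3.** *For each $\varepsilon>0$ there is $C$ such that, for all distinct $\theta,\theta'\in K$ and all powers of two $N\ge n_0$,*
$$\mathbf E\,h_N(\theta)h_N(\theta')\le CN^\varepsilon\operatorname{dist}(\theta,\theta')^{-2\Lambda(\theta')}.$$

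PROOF. Primes refer to $\theta'$. The notations $\prec$ and w.o.p. now refer to $N$, which may be assumed large. Put $m=\operatorname{dist}(\theta,\theta')^{-2}\ge1$ and
$$\Omega=\{|\pi Y_N|\le\sqrt N\log N,\ \ |\pi'Y_N'|\le\sqrt N\log N\}.$$
Off $\Omega$ the product $h_N(\theta)h_N(\theta')$ is negligible. It therefore suffices to show that
$$\mathbf P(\Omega)\le N^{u-\Lambda-\Lambda'+C\varepsilon}m^{\Lambda'}.\tag{19}$$
If $m>N^{1-2\varepsilon}$, this follows from Lemma 1(a). Assume otherwise.

Take $\delta>0$ sufficiently small compared with $\varepsilon$, and put $\lambda=N^{\delta^2}$. Constants in the exponents of $N$ and $\lambda$ will not depend on $\delta$ or $\varepsilon$. Choose powers of two $n_1<\dots<n_{L+1}=N$ with
$$mN^\varepsilon\le n_1\le2mN^\varepsilon,\qquad N^\delta\le n_{k+1}/n_k\le N^{2\delta}.$$
Then $L\le1/\delta$. Call $[n_k,n_{k+1})$ the $k$th block. The estimates on the paths in Steps 1–3 hold w.o.p. on $\Omega$. This means that the probability that $\Omega$ occurs and they fail is smaller than every power of $1/N$.

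*Step 1. The size of the disagreement.* By (7), $|Y_j|,|Y_j'|\prec\sqrt j$ for $j\le N$. Put
$$\hat p=p'-p,\quad\hat A=A'-A,\quad D_j=Y_j'-Y_j,\quad t_j=q_j'-q_j,\quad\zeta_j=\xi_j'-\xi_j.$$
Then
$$D_{j+1}=(I+A'/j)D_j+\hat AY_j/j+\zeta_j,\qquad jt_j=j\hat p+A'D_j+\hat AY_j,\tag{20}$$
and $\mathbf E(|\zeta_j|^2\mid\mathscr F_j)\le C|t_j|$. Define
$$w_j=|D_j|+j|\hat p|+\sqrt j\,|\hat A|.$$
By (2), $w_j\ge\frac14(j/m)^{1/2}$ for $j\ge m$. So on $[n_1,N]$,
$$cN^{\varepsilon/2}\le w_j\le Cj,\qquad j|t_j|\prec w_j.$$

Let $w^*$ be the maximum of $w$ on a subinterval $[n,n']$ of $[n_1,N]$. For $j,k$ in this interval, (5) and (20) give
$$|D_k-\Phi'(k,j)D_j|\prec(n'/n)^C\big(\sqrt j\,|\hat A|+\sqrt{w^*}\big).$$
Thus $w^*\prec(n'/n)^C(w_j+\sqrt{w^*})$, and so
$$\max_{[n,n']}w\prec(n'/n)^C\min_{[n,n']}w.\tag{21}$$

Record $w$, rounded to a power of two, at the boundedly many times $\lceil n_1\lambda^i\rceil\le N$. Extend the record to a step function $\tilde w$. By (21),
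$$\lambda^{-C}\le w_j/\tilde w_j\le\lambda^C.$$
The number of possible records is $\prec1$. So we may fix a deterministic $\tilde w$ and restrict $\Omega$ to the event that it is the record. We may assume that $N^{\varepsilon/3}\le\tilde w_j\le\lambda^Cj$, and that $\tilde w$ varies by a factor of at most $N^{C\delta}$ over any two consecutive blocks.

*Step 2. The disagreement persists.* For every power of two $n\in[n_1,N)$,
$$|t_j|\ge\lambda^{-3}w_n/n\quad\text{for at least }cn\text{ of the times }j\in[n,2n).\tag{22}$$

To prove this, suppose first that $\sqrt n|\hat A|\le w_n/\lambda$. With $s=j/n$, (20) gives
$$jt_j=sn\hat p+s^{A'}A'D_n+o(w_n).$$
At $s=1$ the main term has value $n\hat p+A'D_n$ and derivative $n\hat p+A'^2D_n$. Since $A'(A'-I)$ is invertible, one of these has norm at least $cw_n$. The second derivative is $O(w_n)$ on $[1,2]$. So the main term has norm at least $cw_n$ on a subinterval of fixed length, and (22) follows.

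Suppose instead that $\sqrt n|\hat A|>w_n/\lambda$, and put $\ell=\lfloor n/\lambda^3\rfloor$. Since $|q_i-p|\prec n^{-1/2}$, (5) gives
$$Y_{j+\ell}-Y_j=\sum_{i=j}^{j+\ell-1}(\chi_i(p)-p)+o(\sqrt\ell).$$
The summands are i.i.d. with nondegenerate covariance. By the central limit theorem, $\hat A$ times their sum has norm at least $c|\hat A|\sqrt\ell$ with probability at least $1/2$. These events are independent within each residue class of $j$ modulo $\ell$. So w.o.p. at least a third of the times $j\in[n,2n-\ell)$ satisfy
$$|\hat A(Y_{j+\ell}-Y_j)|\ge c\lambda^{-5/2}w_n.$$
Over the same interval, the increment of $j\hat p+A'D_j$ is $\prec\lambda^{-3}w_n+\sqrt{w_n}$, which is much smaller. By (20), one of $j$ and $j+\ell$ satisfies the inequality in (22). This proves (22).

*Step 3. Independent noise.* Let $\mathscr H_k$ be generated by $\mathscr F_{n_k}$ and the whole $\theta$-path up to time $N$. Given $\mathscr H_k$, the $U_j$ with $n_k\le j<N$ are independent. Each is uniform on the interval that produces the observed step of the $\theta$-path.

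On the $k$th block, define $\bar D_j$ and $\bar t_j$ by (20) with $\zeta_j$ omitted, starting from $\bar D_{n_k}=D_{n_k}$. Put
$$\bar\zeta_j=\chi_j(q_j+\bar t_j)-\chi_j(q_j)-\bar t_j.$$
The vector $\bar t_j$ is measurable with respect to both $\mathscr F_j$ and $\mathscr H_k$. So the $\bar\zeta_j$ of this block are martingale differences, and they are also conditionally independent given $\mathscr H_k$. By (5),
$$j|t_j-\bar t_j|\le N^{C\delta}\sqrt{w_j}.\tag{23}$$
In particular, (22) holds for $\bar t_j$ up to a factor of $2$.

Let $\Psi_j=\pi'\Phi'(N,j+1)$. With sums taken over the $k$th block, define
$$Z_k=\sum\Psi_j\zeta_j,\qquad\bar Z_k=\sum\Psi_j\bar\zeta_j,\qquad\Gamma_k=\sum\frac{\tilde w_j}{j}\Psi_j\Psi_j^T.$$
Put $S_k=NI+\sum_{l>k}\Gamma_l$ for $0\le k\le L$. For $j$ in the $k$th block,
$$|\Gamma_k^{-1/2}\Psi_j|\le C,\qquad |S_k^{-1/2}\Psi_j|\le N^{C\delta}\tilde w_j^{-1/2}=o(1).\tag{24}$$
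The first bound comes from the terms of $\Gamma_k$ in the dyadic interval containing $j$. The second comes from $S_k\ge\Gamma_{k+1}$ when $k<L$, and from $S_L=NI$ when $k=L$.

The conditional variances of the terms of $\Gamma_k^{-1/2}Z_k$ sum to at most $\lambda^C$. Those of the vectors $\zeta_j-\bar\zeta_j$ sum over the block to at most $N^{C\delta}\tilde w_{n_k}^{1/2}$, by (23). Hence (5) and (24) give
$$|\Gamma_k^{-1/2}Z_k|\le\lambda^C,\qquad |S_k^{-1/2}(Z_k-\bar Z_k)|\le N^{C\delta}\tilde w_{n_k}^{-1/4}\le1.\tag{25}$$

We also need the lower bound
$$\operatorname{Cov}(\bar Z_k\mid\mathscr H_k)\ge\lambda^{-C}\Gamma_k.\tag{26}$$
Let $V_j=\operatorname{Cov}(\bar\zeta_j\mid\mathscr H_k)$. It is a bounded function of $q_j$, $\bar t_j$ and the step of the $\theta$-path at time $j$, so it is $\mathscr F_{j+1}$-measurable. Since $K$ is small, $q_j$ is close to $p$ and $\bar t_j$ is small. In particular, $|V_j|\le C|\bar t_j|$.

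Suppose that the color drawn is $i+1$ and $\bar t_j^i>0$, or that it is $i$ and $\bar t_j^i<0$. Then $\bar\zeta_j+\bar t_j$ equals $\operatorname{sgn}(\bar t_j^i)\mathbf e_i$ with conditional probability at least $|\bar t_j^i|$. It equals $0$ with conditional probability at least $1/2$. Each color has probability at least $c$, so
$$\mathbf E(V_j\mid\mathscr F_j)\ge c\sum_i|\bar t_j^i|\,\mathbf e_i\mathbf e_i^T.$$

Fix a dyadic interval $[n,2n)$ in the block, and put
$$R_j=\pi'\Phi'(n,j+1)=\pi'(j/n)^{-A'}+O(1/n).$$
For a unit vector $x\in\mathbf R^u$, each function $s\mapsto x\cdot\pi's^{-A'}\mathbf e_i$ is analytic. It is not identically zero, because $\mathbf e_i$ is cyclic. By compactness, the measure of the set of $s\in[1,2]$ where one of these functions has modulus at most $\eta$ tends to $0$ with $\eta$, uniformly in $x$ and $\theta'$. So $\min_i|x\cdot R_j\mathbf e_i|\ge c$ for at least half of the times counted in (22). Therefore
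$$\sum_{j=n}^{2n-1}R_j\,\mathbf E(V_j\mid\mathscr F_j)\,R_j^T\ge c\lambda^{-3}w_nI.$$
By (5), removing the conditional expectations changes this sum by $\prec\sqrt{w_n}$. It follows that
$$\sum_{j=n}^{2n-1}R_jV_jR_j^T\ge\lambda^{-C}\sum_{j=n}^{2n-1}\frac{\tilde w_j}jR_jR_j^T.$$
On this interval $\Psi_j=MR_j$, with the fixed matrix $M=\prod_{i=n}^{N-1}(I+B'/i)$. Multiplying by $M$ and $M^T$, and summing over the dyadic intervals of the block, proves (26).

*Step 4. The product over blocks.* Since $\xi_j'=\xi_j+\zeta_j$, equation (4) gives $\pi'Y_N'=z+Z_1+\dots+Z_L$, where
$$z=\pi'\Phi'(N,n_1)Y_{n_1}'+\sum_{j=n_1}^{N-1}\Psi_j\xi_j$$
is $\mathscr H_1$-measurable. By (25) and the definition of $\Omega$, w.o.p. on $\Omega$,
$$\big|S_k^{-1/2}(z+Z_1+\dots+Z_{k-1}+\bar Z_k)\big|\le\lambda^C.\tag{27}$$

Let $\Omega_k\in\mathscr H_{k+1}$ be the event that (26) and (27) hold for the index $k$. Condition (26) and the vector $z+Z_1+\dots+Z_{k-1}$ are $\mathscr H_k$-measurable. By (24), inequality (18) applies conditionally to $S_k^{-1/2}\bar Z_k$. Covering a ball of radius $\lambda^C$ by unit balls gives
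$$\mathbf P(\Omega_k\mid\mathscr H_k)\le\lambda^C\det\big(I+S_k^{-1/2}\Gamma_kS_k^{-1/2}\big)^{-1/2}=\lambda^C\Big(\frac{\det S_k}{\det S_{k-1}}\Big)^{1/2}.$$
The product telescopes. Also $\det S_L=N^u$, $\det S_0\ge\det\Gamma_1\ge c(N/n_1)^{2\Lambda'}$, and $\lambda^{CL}\le N^{C\delta}$. Hence
$$\mathbf P(\Omega_1\cap\dots\cap\Omega_L\mid\mathscr H_1)\le N^{u/2+C\delta}(n_1/N)^{\Lambda'}.$$
The event $\{|\pi Y_N|\le\sqrt N\log N\}$ belongs to $\mathscr H_1$, and by Lemma 1(a) its probability is $\prec N^{u/2-\Lambda}$. Multiplying the two bounds and summing over records gives (19). □

PROOF OF THE LOWER BOUND IN THEOREM 1(ii). It suffices to treat each $\Theta$ in a countable base. Fix $s$ with $0<s<2(H-\inf_\Theta\Lambda)$. Choose the ball $K$ inside $\Theta$ so that $\Lambda^*=\max_K\Lambda$ satisfies $s+2\Lambda^*<2H$.

Since $K$ is small, Lemma 1(c) applies with $\rho=\min_i|p^i-p'^i|$ whenever this is positive. Combined with Lemma 3, it shows that for every $\varepsilon>0$,
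$$\mathbf E\,h_n(\theta)h_n(\theta')\le C\rho^{-\varepsilon}\operatorname{dist}(\theta,\theta')^{-2\Lambda^*},$$
uniformly over powers of two $n$. For $\varepsilon<1$, the integral of $\rho^{-\varepsilon}\,d\theta'$ over a ball of radius $r$ about $\theta$ is $O(r^{2H-2\varepsilon})$.

Let $\mu_n(d\theta)=h_n(\theta)\,d\theta$ on $K$, and take $\varepsilon$ small. Then
$$\inf_n\mathbf E\mu_n(K)>0,\qquad\sup_n\mathbf E\iint\operatorname{dist}(\theta,\theta')^{-s}\,d\mu_n\,d\mu_n<\infty.$$
In particular, $\mathbf E\mu_n(K)^2$ is bounded. By the Paley–Zygmund and Markov inequalities, with positive probability there are infinitely many $n$ for which $\mu_n(K)\ge c$ and the double integral is at most $C$.

On this event a subsequence converges weakly to a nonzero measure $\mu$ of finite $s$-energy. The support of such a measure has dimension at least $s$ [Mörters and Peres (2010), Theorem 4.27].

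It remains to see that each $\theta$ in the support is exceptional. Where $|\pi Y_n|>\sqrt n\log n$, the density $h_n$ tends to $0$ uniformly. So along a subsequence there are pairs $\theta_n\to\theta$ whose paths have $|\pi Y_n|\le\sqrt n\log n$. Only finitely many positions are possible at each time, so a further subsequence of these paths converges pointwise to a sequence $X$. By Proposition 3(b), $|X_j-jp|\le C\sqrt j\log j$ for all $j\ge n_0$.

The sequence $X$ obeys the rule for a $\theta$-path except possibly at ties, that is, at times $j$ when a coordinate of $f_\theta(X_j/j)$ equals $U_j$ modulo $1$. Almost surely, no pair and no lattice sequence have more than $d+d^2$ ties. Indeed, $d+d^2+1$ ties would place the corresponding vector of uniform variables in one of countably many polynomial images of $\mathbf R^{d+d^2}$, and these are null sets.

So $X$ is a $\theta$-path from some time on, and $X_j/j\to p$. Restart it at a late time, and cut $f_\theta$ off to the constant $p$ outside a small ball. The result is an urn whose function is smooth, is affine near $p$, and converges to $p$.

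Thus the pairs of such urns have dimension at least $s$ in $\Theta$ with positive probability. Since an urn may be restarted at any time, this set of pairs is unaffected by changing finitely many $U_j$. By Kolmogorov's zero-one law the bound holds almost surely. Letting $s$ increase to $2(H-\inf_\Theta\Lambda)$ completes the proof of Theorem 1. □

PROOF OF THE COROLLARY. By the affine case of Theorem 1(ii), almost surely some $\theta$-path with $\theta\in\Theta$ has proportions that converge to $p$. Restarting it late, we may assume that the proportions stay within $\delta$ of $p$, and that it starts with at least as many balls of each color as the prescribed composition. By countability, one starting point $(n_1,x_1)$ serves with positive probability.

Fix a sequence of colors leading from the prescribed composition to $(n_1,x_1)$. Every color always has positive probability, and the family is continuous in $\theta$. So $\Theta$ is covered by countably many open sets, on each of which all the urns follow this sequence together with positive probability. At least one of these sets has positive probability of containing a pair that succeeds from $(n_1,x_1)$. The first event depends on $(U_j)_{j<n_1}$ and the second on $(U_j)_{j\ge n_1}$, so they occur together with positive probability. □
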